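# A Phase Transition for Knowledge Removal in Sampling-based Bayesian Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

A deletion request obliges the owner of a Bayesian model to turn posterior samples into samples from the posterior of the remaining data. Guarantees for this task rely on convexity or fast mixing, which Bayesian neural networks may lack. We determine how much knowledge can be removed without either assumption. The setting is a well-specified network of fixed width with Gaussian inputs, where the sample size is proportional to the dimension. The smallest KL divergence that a stable unlearning algorithm can attain is $\varepsilon^*=H-h(Q_+)$ per deleted record. Here $H$ is the Bayes-optimal log-loss, and $h(Q_+)$ is the log-loss at the *largest* fixed point of state evolution. Langevin dynamics on the remaining data approaches this value in a time independent of the dimension. In an explicit model, $\varepsilon^*$ vanishes for small datasets, is positive on an intermediate interval, and vanishes again for large datasets. In the last phase unlearning takes polynomial time, although learning from scratch is believed to be intractable.

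## 1 Introduction

Privacy law allows individuals to withdraw their data from a trained model. When the model is a collection of Markov chain Monte Carlo (MCMC) samples, each sample should afterwards look like a draw from the posterior of the remaining data.

Fu, He and Tao (2022) formalized this requirement by a KL divergence and proposed to shift the samples by an influence function. Their analysis assumes strong convexity and treats the dimension as fixed. Their bound also contains a term that is left unestimated, namely the divergence that survives the best shift. Yet their experiments concern Bayesian neural networks (BNNs), whose posteriors are high-dimensional and not log-concave. In that regime one record can change the posterior by a constant amount in KL divergence. How much of this knowledge can be removed by editing a sample?

In this paper we answer the question for BNNs of fixed width. The answer involves state evolution, a monotone map on overlap matrices. Its smallest fixed point is believed to describe efficient *learning*. We prove that its largest fixed point describes *unlearning*.

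The intuition is that a posterior sample lies in a metastable state, which Langevin dynamics explores quickly but does not leave. If that state predicts unseen labels better than the posterior as a whole, then its identity carries information about the deleted labels. No stable algorithm can erase this information and still return a valid sample.

The paper makes four contributions. (1) We compute the KL divergence left by Langevin unlearning at every time, for any $o(N)$ deleted records (Theorem 1). (2) We prove that the autocorrelation of the sampler converges to the largest fixed point, at every sample ratio and with no convexity or mixing assumption (Theorem 2). (3) We prove a matching lower bound for all stable algorithms (Theorem 3). (4) We exhibit a model in which complete removal is possible, then impossible for stable algorithms, and then possible again as the dataset grows (Theorem 4).

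## 2 Related Works

**Markov chain Monte Carlo in high dimension.** Statistical physics predicts that equilibrium dynamics in mean-field models stops at the largest solution of the cavity equations (Kirkpatrick & Thirumalai, 1987; Franz & Parisi, 1995; Zdeborová & Krzakala, 2016). Dembo and Subag (2025) analyze Langevin dynamics from Gibbs initial conditions for spherical spin glasses. Closest to Theorem 2, Fan et al. (2025) prove dimension-free convergence to a replica-symmetric fixed point in Bayesian linear regression, under a log-Sobolev inequality or a related hypothesis on the limiting dynamics. Their chain need not start at equilibrium. Ours does, but we allow nonlinear networks, need no such hypothesis, and identify which fixed point is selected.

Our proof uses the cavity method (Mézard et al., 1987). The form of Lemma 7 is suggested by mode-coupling theory (Götze, 2009).

**Machine unlearning.** Newton-type updates are certified for convex losses (Guo et al., 2020), including in high dimension (Zou et al., 2025) and under repeated deletions (Shang et al., 2026). Bermudez et al. (2026) and Montcho et al. (2026) give variational characterizations of the posterior after deletion.

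Continuing the chain on the remaining data is the baseline of Fu et al. (2022), and it is analyzed by Chourasia and Shah (2023) and Chien et al. (2024). These analyses pass through global log-Sobolev constants, which can be exponentially bad without convexity. Koloskova et al. (2025) certify noisy fine-tuning of general networks, but their reference distribution is not the posterior.

Stable algorithms are known to fail at sampling from shattered spherical spin glasses (El Alaoui et al., 2023). Theorem 3 applies to algorithms that are *given* an exact sample, and it finds their optimal error. Its proof uses the link between stability and generalization (Bousquet & Elisseeff, 2002).

## 3 Preliminaries

The parameter is a matrix $\theta\in\mathbb R^{d\times K}$ with rows $w_1,\dots,w_d$, where $K$ is fixed. A record $z=(x,y)$ has $x\in\mathbb R^d$, a label $y$ in a finite set $\mathcal Y$, and likelihood $p(y\mid\theta^Tx)$. We write $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|$ for the operator norm.

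**Assumption 1 (prior).** The rows are i.i.d. with density $e^{-V}$. The function $V$ is smooth, its derivatives of order at least two are bounded, and $\liminf_{|w|\to\infty}V(w)/|w|^2>0$. We put $\rho=\mathbb E\,w_1w_1^T$.

**Assumption 2 (likelihood).** The function $u(y,s)=\log p(y\mid s)$ and all its derivatives in $s\in\mathbb R^K$ are bounded.

These assumptions allow multimodal priors. They also allow a layer of $K$ tanh units followed by any fixed smooth network and a softmax.

**Assumption 3 (data).** The dataset $S=\{z_1,\dots,z_N\}$ is generated by the model, with a parameter drawn from the prior and i.i.d. inputs $x_i\sim\mathcal N(0,I_d/d)$. Moreover $N/d\to\alpha\in(0,\infty)$.

The posterior is $p_S\propto e^{-U_S}$, where $U_S(\theta)=\sum_jV(w_j)-\sum_iu(y_i,\theta^Tx_i)$. A sample $\theta\sim p_S$ has the same joint law with $S$ as the true parameter. We call this the *Bayes law*, and we regard $S$ as generated by $\theta$.

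Let $P_t^S$ be the semigroup of the Langevin diffusion
$$d\theta_t=-\nabla U_S(\theta_t)\,dt+\sqrt2\,dW_t.$$
For $\theta_0\sim p_S$, its autocorrelation is the symmetric $K\times K$ matrix
$$C_d(t)=\mathbb E[\theta_0^T\theta_t]/d.$$

We next recall state evolution (Barbier et al., 2019; Aubin et al., 2018). For $0\preceq Q\preceq\rho$, take independent $\omega\sim\mathcal N(0,Q)$ and $\zeta\sim\mathcal N(0,\rho-Q)$. Let $s=\omega+\zeta$ and $y\sim p(\cdot\mid s)$. Define
$$\bar p_Q(y\mid\omega)=\mathbb E_\zeta\,p(y\mid\omega+\zeta),\qquad h(Q)=-\mathbb E\log\bar p_Q(y\mid\omega),$$
$$F_{\rm out}(Q)=\alpha\,\mathbb E[\bar g\bar g^T],\qquad \bar g=\mathbb E[\nabla u(y,s)\mid y,\omega].$$
For $R\succeq0$, let $w\sim e^{-V}$ and $o\mid w\sim\mathcal N(Rw,R)$. Define
$$F_{\rm in}(R)=\mathbb E[\bar w\bar w^T],\qquad \bar w=\mathbb E[w\mid o].$$

**Lemma 1.** *The maps $h,F_{\rm out},F_{\rm in}$ are continuous, and the last two preserve the order $\preceq$. For every $\iota>0$, we have $F_{\rm in}(R)\prec F_{\rm in}(R+\iota I)\preceq\rho$.*

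Let $F=F_{\rm in}\circ F_{\rm out}$. By Lemma 1, the iterates $F^k(\rho)$ decrease to a fixed point $Q_+$. Every $0\preceq Q\preceq\rho$ with $Q\preceq F(Q)$ satisfies $Q\preceq F^k(Q)\preceq F^k(\rho)$, and hence $Q\preceq Q_+$. In particular, $Q_+$ is the largest fixed point.

## 4 Optimal MCMC Unlearning

This section defines the removal error, computes it for Langevin unlearning, and shows that the result is optimal.

### 4.1 $\varepsilon$-Knowledge Removal in High Dimension

Let $S'\subset S$ consist of $m\ge1$ records whose indices do not depend on the data or the sample. Let $S_r=S-S'$. An unlearning algorithm $\mathcal A$ receives $\theta\sim p_S$, the sets $S_r$ and $S'$, and an independent random seed. It returns $\theta'$, whose law given $S$ is denoted by $p_S^{-S'}$. We average the criterion of Fu et al. (2022) over the data.

**Definition 1 (removal error).**
$$\varepsilon(\mathcal A)=\frac1m\,\mathbb E\,\mathrm{KL}\big(p_S^{-S'}\,\|\,p_{S_r}\big).$$

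**Definition 2 (residual knowledge).** Let $H=\frac1m\mathrm H(y_{S'}\mid x_{S'},S_r)$ be the conditional entropy per deleted label. The residual knowledge is
$$\varepsilon^*=H-h(Q_+).$$

**Remark 1.** The quantity $H$ is the Bayes-optimal log-loss on unseen records. Thus $\varepsilon^*$ does not refer to any algorithm. It depends on $d$ and $m$ only through $H$.

### 4.2 Methodology

**Algorithm 1 (Langevin unlearning, $\mathcal A_t$).** Start from the given sample $\theta$ and run the Langevin diffusion for $p_{S_r}$ for time $t$. Return the endpoint.

Given all of $S$, this diffusion starts out of equilibrium. Given only $S_r$, it is stationary, because $(\theta,S_r)$ has the Bayes law. Its error is therefore a mutual information:
$$m\,\varepsilon(\mathcal A_t)=\mathrm I(S';\theta'\mid S_r).\tag{1}$$
So the chain does not need to mix. It only needs to lose the part of its initial condition that predicts the deleted labels.

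### 4.3 Knowledge Removal Analysis

We first express the error through the autocorrelation of the original sampler.

**Theorem 1.** *Suppose Assumptions 1–3 hold and $m=o(d)$. For every fixed $t\ge0$,*
$$\varepsilon(\mathcal A_t)=H-h\big(C_d(2t)\big)+o(1).$$

The proof is given in Appendix A.2. At $t=0$ the error is $H-h(\rho)+o(1)$. Unless the likelihood is constant in $s$, this exceeds $\varepsilon^*$ by a positive constant, since $Q_+\prec\rho$.

**Theorem 2.** *Suppose Assumptions 1–3 hold. For every $\alpha$,*
$$\lim_{t\to\infty}\limsup_{d\to\infty}\,\big|C_d(t)-Q_+\big|=0.$$

**Proof sketch.** Removing one record or one row of weights changes the path law by a bounded KL divergence. It therefore does not change which observables relax. This forces the limiting overlap $Q$ to satisfy $Q\preceq F(Q)$, so $Q\preceq Q_+$.

For the converse, let $A(\tau)$ be the limiting autocorrelation at an exponential time of mean $\tau$. We prove
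$$A(\tau)\succeq F_{\rm in}\big(F_{\rm out}(A(\tau))+\tau^{-1}I\big).$$
By Lemma 1, the continuous curve $A(\tau)$ cannot cross $Q_+$. The full proof is given in Appendix A.3.

Combining the two theorems with the continuity of $h$ gives the removal guarantee.

**Corollary 1.** *If $m=o(d)$, then*
$$\lim_{t\to\infty}\limsup_{d\to\infty}|\varepsilon(\mathcal A_t)-\varepsilon^*|=0.$$

**Remark 2.** Appendix B shows that $O(t^2d/\delta^2)$ gradient steps implement $\mathcal A_t$ within expected total variation distance $\delta$. It also shows that the KL errors of successive requests at most add up.

### 4.4 Optimality Analysis

We now compare Algorithm 1 with every method that has bounded sensitivity to individual records.

**Definition 3 (stable algorithm).** An algorithm is *stable* if the following holds for every fixed $k$. There are a deterministic set $J$ of $k$ indices of $S_r$ and an output $\theta''$, computed only from $\theta$, the seed and
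$$T=S_r-\{z_i:i\in J\},$$
such that $|\theta'-\theta''|$ is bounded in probability as $d\to\infty$.

**Remark 3.** Every shift of bounded length is stable, as one sees by taking $\theta''=\theta$. The shift may depend arbitrarily on the sample and the data.

Stable algorithms may also move the sample by a distance of order $\sqrt d$. For fixed $m$, Grönwall's inequality shows that Langevin and Hamiltonian dynamics are stable over any bounded time. The same holds for gradient descent on $S_r$ combined with ascent on $S'$, with or without noise, when the step sizes have a bounded sum. The definition places no limit on computation.

**Theorem 3.** *Suppose Assumptions 1–3 hold and $m$ is fixed. Every stable algorithm satisfies*
$$\varepsilon(\mathcal A)\ge\varepsilon^*-o(1).$$
*If $\varepsilon(\mathcal A)$ is bounded, then moreover $\mathrm I(S';\theta'\mid S_r)\ge m\varepsilon^*-o(1)$.*

**Proof sketch.** From the output we build a predictor by averaging the likelihood over long Langevin runs. Bounded changes of the output barely affect this predictor. If the output resembles a posterior sample, the predictor has log-loss $h(Q_+)$ on the retained records in $J$. Stability transfers this loss to the deleted records. The full proof is given in Appendix A.4.

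Corollary 1 and Theorem 3 identify $\varepsilon^*$ as the optimal error of stable unlearning.

**Remark 4.** When $\liminf\varepsilon^*>0$, stable retraining does not help. Its output has zero conditional information about $S'$, so Theorem 3 forces its KL error to diverge.

## 5 Phase Diagram

For $K=1$ the residual knowledge has an explicit limit. Let $w_0\sim e^{-V}$ and $Z\sim\mathcal N(0,1)$ be independent, and put
$$\psi(r)=\mathbb E\log\int e^{rww_0+\sqrt r\,wZ-rw^2/2-V(w)}\,dw,$$
$$\Phi_\alpha(q)=\inf_{r\ge0}\{\psi(r)-rq/2\}-\alpha h(q).$$
Theorem 1 of Barbier et al. (2019), whose hypotheses cover our priors and discrete labels, states that
$$-\frac1d\,\mathrm H(y_{1:N}\mid x_{1:N})\longrightarrow\max_{0\le q\le\rho}\Phi_\alpha(q).\tag{2}$$

**Corollary 2.** *Let $K=1$ and $m=o(d)$, and suppose the likelihood is not constant in $s$. If $\Phi_\alpha$ has a unique maximizer $q_*$, which holds for all but countably many $\alpha$, then*
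$$\varepsilon^*\longrightarrow h(q_*)-h(Q_+).$$
*Thus stable algorithms can remove a record with arbitrarily small error if and only if $q_*=Q_+$.*

Both cases occur in one model.

**Theorem 4.** *Let $K=1$, let the prior be $\mathcal N(0,1)$, and for $y=\pm1$ let*
$$p(y\mid s)=\frac{1+y\varphi(s)}2,\qquad \varphi(s)=\frac14\Big(\sin s-\frac{e^{3/2}}2\sin2s\Big).$$
*There are $0<\alpha_1<\alpha_2\le\alpha_3<\infty$ such that $\lim\varepsilon^*$ is zero for $\alpha<\alpha_1$, positive for $\alpha_1\le\alpha<\alpha_2$, and zero for $\alpha>\alpha_3$. In the last phase $q_*>0$.*

Both results are proved in Appendix A.5.

**Remark 5.** The first nonzero Hermite coefficient of $\varphi$ has degree three. For such models with unit-norm weights, Damian et al. (2024) give statistical-query and low-degree lower bounds of order $d^{3/2}$ samples. Learning from $N=O(d)$ samples is therefore believed to be intractable. For $\alpha>\alpha_3$, unlearning nevertheless takes $O(d)$ gradient steps at any fixed accuracy.

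**Remark 6.** Theorems 1–3 hold for every $K$ and do not use a replica formula. For $K>1$, Aubin et al. (2018) give the analogue of (2) under a technical hypothesis, and it can be used to evaluate $H$.

## 6 Conclusion

For high-dimensional BNNs of fixed width, the knowledge that stable algorithms cannot remove from a posterior sample equals $H-h(Q_+)$. Langevin dynamics removes the rest, to any fixed accuracy, in dimension-free time.

The analysis assumes a well-specified model, Gaussian inputs and non-adaptive requests. It gives no explicit rate in $t$. Whether an unstable polynomial-time algorithm can go below $\varepsilon^*$ remains open.

## References

- B. Aubin, A. Maillard, J. Barbier, F. Krzakala, N. Macris, L. Zdeborová. The committee machine: computational to statistical gaps in learning a two-layers neural network. *NeurIPS*, 2018.
- J. Barbier, F. Krzakala, N. Macris, L. Miolane, L. Zdeborová. Optimal errors and phase transitions in high-dimensional generalized linear models. *PNAS*, 2019.
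- Y. Bermudez, S. Perlaza, I. Esnaola. Machine unlearning for Gibbs supervised learning algorithms. arXiv:2609.29409, 2026.
- O. Bousquet, A. Elisseeff. Stability and generalization. *JMLR*, 2002.
- E. Chien, H. Wang, Z. Chen, P. Li. Langevin unlearning. *NeurIPS*, 2024.
- R. Chourasia, N. Shah. Forget unlearning: towards true data-deletion in machine learning. *ICML*, 2023.
- A. Damian, L. Pillaud-Vivien, J. Lee, J. Bruna. Computational-statistical gaps in Gaussian single-index models. *COLT*, 2024.
- A. Dembo, E. Subag. Dynamics for spherical spin glasses: Gibbs distributed initial conditions. arXiv:2503.23342, 2025.
- A. El Alaoui, A. Montanari, M. Sellke. Shattering in pure spherical spin glasses. Preprint, 2023.
- Z. Fan, J. Ko, B. Loureiro, Y. Lu, Y. Shen. Dynamical mean-field analysis of adaptive Langevin diffusions: replica-symmetric fixed point and empirical Bayes. arXiv:2504.15558, 2025.
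- S. Franz, G. Parisi. Recipes for metastable states in spin glasses. *J. Physique I*, 1995.
- S. Fu, F. He, D. Tao. Knowledge removal in sampling-based Bayesian inference. *ICLR*, 2022.
- W. Götze. *Complex Dynamics of Glass-Forming Liquids*. Oxford, 2009.
- C. Guo, T. Goldstein, A. Hannun, L. van der Maaten. Certified data removal from machine learning models. *ICML*, 2020.
- T. Kirkpatrick, D. Thirumalai. p-spin-interaction spin-glass models: connections with the structural glass problem. *Phys. Rev. B*, 1987.
- A. Koloskova, Y. Allouah, A. Jha, R. Guerraoui, S. Koyejo. Certified unlearning for neural networks. *ICML*, 2025.
- C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.
- M. Mézard, G. Parisi, M. Virasoro. *Spin Glass Theory and Beyond*. World Scientific, 1987.
- H. Montcho, H. Rue, M. Filippone. Coherent information deletion. arXiv:2602.09061, 2026.
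- C. Shang, H. Zou, B. Zhu, A. Maleki. Error accumulation in second-order sequential machine unlearning. arXiv:2611.03445, 2026.
- F.-Y. Wang. Logarithmic Sobolev inequalities on noncompact Riemannian manifolds. *Probab. Theory Relat. Fields*, 1997.
- L. Zdeborová, F. Krzakala. Statistical physics of inference: thresholds and algorithms. *Adv. Phys.*, 2016.
- H. Zou, A. Auddy, Y. Kwon, K. Rahnama Rad, A. Maleki. Certified data removal under high-dimensional settings. Preprint, 2025.

## A Proofs

The letters $L,c$ denote positive constants that are independent of $d$ but may depend on fixed times. Let $X$ be the $N\times d$ input matrix. It satisfies
$$\mathbb P\big(\|X\|>1+\sqrt{N/d}+r\big)\le e^{-dr^2/2}.$$
Every potential below has Hessian bounded in operator norm by $\kappa=L(1+\|X\|^2)$. We repeatedly use the entropy inequality
$$\mathbb Q(E)\le\frac{\mathrm{KL}(\mathbb Q\|\mathbb P)+\log2}{\log(1/\mathbb P(E))}.\tag{3}$$

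### A.1 Auxiliary Lemmas

**Proof of Lemma 1.** We have $\bar g=\nabla_\omega\bar p_Q/\bar p_Q$. Also, $\bar w$ is the mean of the density proportional to $e^{w\cdot o-w^TRw/2-V(w)}$. These formulas and the boundedness of fourth moments give continuity.

If $Q\preceq Q'$, realize $\omega'$ as $\omega$ plus an independent Gaussian. Then $\mathbb E[\nabla u\mid y,\omega,\omega']=\mathbb E[\nabla u\mid y,\omega']$, so Jensen's inequality gives $F_{\rm out}(Q)\preceq F_{\rm out}(Q')$.

Next take conditionally independent observations $o_1,o_2$ of $w$ with parameters $R_1,R_2$. Their sum is a sufficient statistic and is an observation with parameter $R_1+R_2$. Hence $F_{\rm in}(R_1)\preceq F_{\rm in}(R_1+R_2)\preceq\rho$.

The Jacobian of $\mathbb E[w\mid o_1,o_2]$ in $o_2$ is the posterior covariance, which is positive definite. If $R_2=\iota I$, then $o_2$ has a positive density given $o_1$. So $v\cdot\mathbb E[w\mid o_1,o_2]$ is not a function of $o_1$ for any $v\ne0$, and Jensen's inequality is strict. ∎

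Let $g(\theta)$ be the $N\times K$ matrix with rows $\nabla u(y_i,\theta^Tx_i)$.

**Lemma 2.** *Fix $t\ge0$. Let $G(\theta)$ be $\theta$ or $g(\theta)$, and let $Z=G(\theta_0)^TG(\theta_t)/d$ along the stationary diffusion.*

*(a) For each $\delta>0$ there is $c>0$ such that $\mathbb P(|Z-\mathbb EZ|>\delta)\le e^{-cd}$ for large $d$.*

*(b) If $o(d)$ records or one input coordinate are removed from the model, then (a) still holds and $\mathbb EZ$ changes by $o(1)$.*

**Proof.** Put $s_i=\theta_0^Tx_i$. Generate $y_i$ by comparing a uniform variable $\upsilon_i$ with the partial sums of $p(\cdot\mid s_i)$, which we call thresholds. Then $Z$ is a function of the $d+N$ independent blocks $(w_j,W_j)$ and $(x_i,\upsilon_i)$.

The variables $\beta_j=|w_j|+\sup_{r\le t}|W_j(r)|$ are sub-Gaussian. Given $\eta\in(0,1)$, choose $M\ge1$ with $\mathbb E\beta_j^2\mathbf 1\{\beta_j>M\}\le\eta/2$. Call a configuration *good* if
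$$\|X\|\le L,\qquad \sum_j\beta_j^2\le Ld,\qquad \sum_j\beta_j^2\mathbf 1\{\beta_j>M\}\le\eta d,$$
and at most $L\eta^{1/3}d$ of the $\upsilon_i$ lie within $\eta^{1/3}$ of a threshold. With $L$ independent of $\eta$, a configuration is good with probability at least $1-e^{-c_\eta d}$.

Consider two good configurations that differ in at most $\eta d/M^2$ blocks. Their initial conditions and Brownian paths differ by at most $L\sqrt{\eta d}$. Over the unchanged record blocks we thus have $\sum_i|s_i-s_i'|^2\le L\eta d$. So the thresholds move by more than $\eta^{1/3}$ for at most $L\eta^{1/3}d$ records. In total, at most $L\eta^{1/3}d$ records differ.

Since $\nabla u$ is bounded, the two drifts differ everywhere by at most $L\eta^{1/6}\sqrt d$. Both are $L$-Lipschitz. Grönwall's inequality gives
$$|\theta_t-\theta_t'|\le L\eta^{1/6}\sqrt d,\qquad |\theta_t|+|\theta_t'|\le L\sqrt d,$$
and hence $|Z-Z'|\le L\eta^{1/6}$.

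In a product space with $O(d)$ factors, the points at Hamming distance more than $\gamma d$ from a set of probability at least $1/4$ have probability at most $e^{-c\gamma^2d}$ for large $d$ (McDiarmid, 1989). Apply this to the good configurations on either side of a median of an entry of $Z$. This gives exponential concentration around the median. Stationarity gives $\mathbb E|Z|^2\le L$, so the median and the mean differ by $o(1)$. This proves (a).

The same proof applies to the reduced models in (b). Couple each with the full model through the same blocks. Removing $o(d)$ records changes the drift by $o_{\mathbb P}(\sqrt d)$. Removing the last coordinate changes $(s_i)_i$ by $O_{\mathbb P}(1)$ in norm, and so it changes $o_{\mathbb P}(d)$ labels. Its direct effect on the drift of the other rows is at most $L\|X\|^2|w_d(r)|$, and $w_d(r)$ has the prior law at every time $r$. In both cases Grönwall's inequality gives $Z-Z'\to0$ in probability, and therefore in $L^1$. ∎

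### A.2 Proof of Theorem 1

It suffices to work along a subsequence with $C_d(2t)\to Q$. Label the deleted records $z_1,\dots,z_m$. Their inputs are independent of $(S_r,\theta,\theta')$. By (1) and the chain rule,
$$\varepsilon(\mathcal A_t)=H-\frac1m\sum_{i=1}^m\mathrm H(y_i\mid x_i,z_{<i},S_r,\theta').$$

By reversibility, the law of $\theta$ given $(S_r,\theta')$ is $\Pi=P_t^{S_r}(\theta',\cdot)$. Two independent draws from $\Pi$ are jointly distributed as the stationary diffusion at times $0$ and $2t$. Conditioning also on $z_{<i}$ gives a law $\Pi_i\le e^{Lm}\Pi$, because $u$ is bounded.

Let $\theta^1,\theta^2,\dots$ be independent draws from $\Pi_i$. Since $e^{2Lm-cd}\to0$, Lemma 2 gives
$$(\theta^a)^T\theta^a/d\to\rho,\qquad(\theta^a)^T\theta^b/d\to Q\quad(a\ne b)$$
in probability, uniformly in $i$.

The conditional law of $y_i$ is $\pi(y)=\int p(y\mid\theta^Tx_i)\,\Pi_i(d\theta)$. Its mixed moments are
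$$\mathbb E\prod_{a=1}^k\pi(y^a)=\mathbb E\prod_{a=1}^kp\big(y^a\mid(\theta^a)^Tx_i\big).$$
Given the draws, the vectors $(\theta^a)^Tx_i$ are jointly Gaussian, with the above overlaps as covariances. The moments therefore converge to $\mathbb E\prod_a\bar p_Q(y^a\mid\omega)$. Hence $\pi$ converges in law to $\bar p_Q(\cdot\mid\omega)$, and its expected entropy converges to $h(Q)$, uniformly in $i$. ∎

### A.3 Proof of Theorem 2

Let $D_d(t)=\mathbb E[g(\theta_0)^Tg(\theta_t)]/d$. By the spectral theorem,
$$C_d(t)=\int e^{-\lambda t}\,\mu_d(d\lambda),\qquad D_d(t)=\int e^{-\lambda t}\,\nu_d(d\lambda),$$
where $\mu_d,\nu_d$ are positive semidefinite matrix measures on $[0,\infty)$. Their masses are bounded. Their first moments are normalized Dirichlet energies of $\theta$ and $g$, and these are also bounded.

Pass to any subsequence along which the measures converge weakly to $\mu,\nu$. The limits have finite first moments. Denote their Laplace transforms by $C,D$, and put $Q=C(\infty)$ and $R=D(\infty)$. We will show that $Q=Q_+$.

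**Two cavity laws.** Write $\mathbb P$ for the Bayes law of $(S,\theta)$, and $P_t=P_t^S$. We use two modifications $\mathbb P'$. Each comes with a field $a=G^T\xi\in\mathbb R^K$, a variable $b$ and a function $\Lambda_0$.

- *Record cavity.* The label $y_N$ is uniform and independent of everything else. Set $G=\theta$, $\xi=x_N$, $b=y_N$ and $(\Sigma,\sigma)=(C,\mu)$. Let $\Lambda_0(a,b)=|\mathcal Y|\,p(b\mid a)$.
- *Weight cavity.* Let $\xi$ be the last column of $X$, and let $b=w_d$. The labels are generated from $s_i^-=\theta^Tx_i-\xi_ib$. The matrix $G$ has rows $\nabla u(y_i,s_i^-)$. Set $(\Sigma,\sigma)=(D,\nu)$ and $\Lambda_0(a,b)=\exp(b\cdot a-b^TD(0)b/2)$.

Let $P_t'$ be the Langevin semigroup for the $\mathbb P'$-law of $\theta$ given $S$. Along its stationary trajectory, $\xi$, the process $G$ and the process $b$ are independent.

In the record cavity $b$ does not move, and we put $\bar b=b$. In the weight cavity $b$ follows the Langevin diffusion of the prior, which is mixing and does not depend on $d$. There we let $\bar b$ be a constant. Finally, let $\Lambda=d\mathbb P/d\mathbb P'$.

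**Lemma 3.** *The following hold in both cavities.*

*(a) The quantities $\mathrm{KL}(\mathbb P\|\mathbb P')$, $\mathrm{KL}(\mathbb P'\|\mathbb P)$, $\mathbb E'|\nabla_\theta\log\Lambda|^2$ and $\mathbb E'|\nabla_\theta a|^2$ are bounded. Moreover, $\Lambda-\Lambda_0(a,b)\to0$ in $\mathbb P'$-probability.*

*(b) Put $a_s=P_s'a$. Along the stationary $\mathbb P'$-trajectory, the vectors $a_s(\theta_r)$ have bounded moments. They converge in finite-dimensional distribution to a centered Gaussian family, independent of the process $b$, with covariance $\Sigma(s+s'+|r-r'|)$.*

**Proof.** We start with (b). Given everything except $\xi$, the family is Gaussian. Extend the trajectory to negative times. For $r\le r'$, reversibility and the Markov property show that the conditional covariance is
$$\frac1d(P_s'G)(\theta_r)^T(P_{s'}'G)(\theta_{r'})=\frac1d\,\mathbb E'\big[G(\theta_{r-s})^TG(\theta_{r'+s'})\mid S,\theta_r,\theta_{r'}\big].$$
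By Lemma 2, this converges in $L^1$ to the stated limit. The moment bounds follow from $\mathbb E'|G|^k\le L_kd^{k/2}$.

Part (a) is immediate for the record cavity, where $\Lambda=\Lambda_0$. For the weight cavity, Taylor expansion gives
$$\log\Lambda=b\cdot a+\frac12b^T\Big(\sum_i\xi_i^2\nabla^2u(y_i,s_i^-)\Big)b+O\Big(|b|^3\sum_i|\xi_i|^3\Big).$$
Given $\theta$, the summands are i.i.d., and $\theta^T\theta/d\to\rho$. The matrix in parentheses therefore converges in probability to $\alpha\mathbb E\nabla^2u=-\alpha\mathbb E\nabla u\nabla u^T=-D(0)$. The remainder tends to zero.

Both KL bounds follow from $\mathrm{KL}(p(\cdot\mid s)\|p(\cdot\mid s'))\le L|s-s'|^2$. Direct differentiation gives $|\nabla_\theta\log\Lambda|\le|a|+L\|X\|^2|b|$ and $|\nabla_\theta a|\le L\|X\|^2$. ∎

Write $\mathbb E_0$ for expectation under the Gaussian limit, and $\mathbb E_*[\cdot]=\mathbb E_0[\Lambda_0\,\cdot]$. The bound on $\mathrm{KL}(\mathbb P\|\mathbb P')$ makes $\Lambda$ uniformly integrable. Consequently, under $\mathbb P$ the variables $(b,a_{s_1},\dots,a_{s_k})$ converge in law to their $\mathbb E_*$-law. Also, for each $\eta>0$ there is a smooth compactly supported $\tilde\Lambda(a,b)$ with
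$$\mathbb E_0|\Lambda_0-\tilde\Lambda|\le\eta,\qquad\limsup_d\mathbb E'|\Lambda-\tilde\Lambda|\le\eta.\tag{4}$$

We realize the Gaussian family as a common vector $\omega\sim\mathcal N(0,\Sigma(\infty))$ plus an independent family with covariance $\Sigma(\cdot)-\Sigma(\infty)$. Then $a_M\to\omega$ in probability as $M\to\infty$. Let $\mathcal F$ be the $\sigma$-field generated by $(\omega,\bar b)$.

**The upper bound.** For a sequence of functions $f=f_d(S,\theta)$, define
$$[f]=\lim_{t\to\infty}\limsup_d\mathbb E|P_tf|,\qquad[f]'=\lim_{t\to\infty}\limsup_d\mathbb E'|P_t'f|.$$
These seminorms measure the part of $f$ that does not relax in bounded time.

**Lemma 4.** *If $f$ is uniformly bounded, then $[f]\le[\Lambda f]'$.*

**Proof.** Let $\chi=P_t\,\mathrm{sign}(P_tf)$, so that $|\chi|\le1$ and $\mathbb E|P_tf|=\mathbb E'[\Lambda f\chi]$. Fix $r>0$. Along the stationary $\mathbb P$-trajectory, the spectral theorem gives
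$$\mathbb E\big(\chi(\theta_r)-\chi(\theta_0)\big)^2\le2\sup_{\lambda\ge0}e^{-2\lambda t}(1-e^{-\lambda r})\le r/t.$$
By Girsanov's theorem, the KL divergence of the stationary $\mathbb P'$-path law on $[0,r]$ from the $\mathbb P$-path law is
$$\mathrm{KL}(\mathbb P'\|\mathbb P)+\frac r4\,\mathbb E'|\nabla_\theta\log\Lambda|^2\le L(1+r).$$
So (3) shows that $\chi(\theta_r)-\chi(\theta_0)\to0$ in probability along the $\mathbb P'$-trajectory as $t\to\infty$, uniformly in $d$. By reversibility,
$$\mathbb E'[\Lambda f\chi]=\mathbb E'[\chi\,P_r'(\Lambda f)]+\mathbb E'\big[(\Lambda f)(\theta_0)\big(\chi(\theta_0)-\chi(\theta_r)\big)\big].$$
The first term is at most $\mathbb E'|P_r'(\Lambda f)|$. The second vanishes as $t\to\infty$, by uniform integrability. Now let $r\to\infty$. ∎

**Lemma 5.** *We have $R\preceq F_{\rm out}(Q)$ and $Q\preceq F_{\rm in}(R)$.*

**Proof.** For a bounded continuous function $\Psi$, put $\bar\Psi(\omega,\bar b)=\mathbb E_0[\Psi(a,\omega,b)\mid\mathcal F]$. We first claim that
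$$\limsup_{M\to\infty}\,[\Psi(a,a_M,b)]'\le\mathbb E_0|\bar\Psi|.\tag{5}$$
Let $\Delta=\Psi(a,a_M,b)-\bar\Psi(a_M,\bar b)$. Then $\mathbb E'(P_r'\Delta)^2=\mathbb E'[\Delta(\theta_0)\Delta(\theta_{2r})]$. Let $d\to\infty$ and then $r\to\infty$. By Lemma 3(b), the variables at the two times become conditionally i.i.d. given $\mathcal F$. The limit is $\mathbb E_0(\mathbb E_0[\Delta\mid\mathcal F])^2$, which vanishes as $M\to\infty$. Since $P_r'$ contracts $L^1$, (5) follows.

Now let $\phi(a,b)$ be bounded and continuous. Put
$$\bar\phi(\omega,\bar b)=\mathbb E_*[\phi\mid\mathcal F]=\frac{\mathbb E_0[\Lambda_0\phi\mid\mathcal F]}{\mathbb E_0[\Lambda_0\mid\mathcal F]}.$$
The integrals on the right define a bounded continuous function of $\omega\in\mathbb R^K$. Let $f_M=\phi(a,b)-\bar\phi(a_M,\bar b)$. Lemma 4, (4) and (5) give
$$\limsup_{M\to\infty}\,[f_M]\le L\eta+\mathbb E_0\big|\mathbb E_0[\tilde\Lambda(\phi-\bar\phi)\mid\mathcal F]\big|\le2L\eta,$$
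where we used $\mathbb E_0[\Lambda_0(\phi-\bar\phi)\mid\mathcal F]=0$. Hence $[f_M]\to0$. Since $f_M$ is bounded and $P_t$ contracts $L^2$, we conclude that
$$\lim_{t\to\infty}\limsup_d\mathbb E(P_t\phi)^2\le\mathbb E_*\bar\phi^2.\tag{6}$$

In the record cavity take $\phi=v\cdot\nabla u(b,a)$. By exchangeability of the records, the left side of (6) is $v^TRv/\alpha$. The right side is $v^TF_{\rm out}(Q)v/\alpha$.

In the weight cavity, under $\mathbb E_*$ the variable $b$ has the prior law and $\omega\mid b\sim\mathcal N(Rb,R)$. Since $b$ also has the prior law under $\mathbb P$, (6) extends by $L^2$ approximation to $\phi=v\cdot b$. By exchangeability of the rows, it then reads $v^TQv\le v^TF_{\rm in}(R)v$. ∎

Lemma 5 gives $Q\preceq F(Q)$, and therefore $Q\preceq Q_+$.

**The lower bound.** Let $k(\lambda)=\sum_lc_le^{-t_l\lambda}$ be a finite sum with all $t_l>0$. Put
$$\hat a=\sum_lc_la_{t_l},\qquad\Gamma_d=(\nabla_\theta\hat a_i\cdot\nabla_\theta\hat a_j)_{i,j\le K},\qquad\Gamma=\int\lambda k(\lambda)^2\,\sigma(d\lambda).$$

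**Lemma 6.** *If $\Psi(\hat a,b)$ is smooth and bounded with bounded gradient, then $\mathbb E[\Psi\Gamma_d]\to\mathbb E_*[\Psi]\,\Gamma$.*

**Proof.** The Langevin flow is $e^{\kappa t}$-Lipschitz, so $|\Gamma_d|\le Le^{L\|X\|^2}$. The matrix $X$ has the same law under $\mathbb P$ and $\mathbb P'$. Under both laws, each moment of $\Gamma_d$ is thus bounded for large $d$, and the event $\|X\|>2+\sqrt\alpha$ contributes $o(1)$.

By (4) and polarization, it suffices to prove
$$\mathbb E'\big[\tilde\Psi\,|\nabla f|^2\big]\to\mathbb E_0[\tilde\Psi]\,v^T\Gamma v,\qquad\text{where }\tilde\Psi=\tilde\Lambda\Psi,\quad f=v\cdot\hat a.$$

Let $\mathcal L'$ be the generator of $P_t'$. Since $\lambda k(\lambda)$ is bounded, $\mathcal L'f$ is bounded in $L^2(\mathbb P')$. Put $\Delta_\delta=(f(\theta_\delta)-f(\theta_0))/\sqrt{2\delta}$. Itô's formula and reversibility give, uniformly in large $d$,
$$\mathbb E'\big[\tilde\Psi(\theta_0)\Delta_\delta^2\big]=\frac1\delta\int_0^\delta\mathbb E'\big[(P_r'\tilde\Psi)|\nabla f|^2\big]dr+O(\sqrt\delta)=\mathbb E'\big[\tilde\Psi|\nabla f|^2\big]+O(\sqrt\delta).$$
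The last step uses $\mathbb E'(P_r'\tilde\Psi-\tilde\Psi)^2\le r\,\mathbb E'|\nabla_\theta\tilde\Psi|^2\le Lr$.

By Lemma 3(b), the left side converges to its Gaussian counterpart as $d\to\infty$. In that limit, $\Delta_\delta$ is independent of $b$ and has covariance $O(\sqrt\delta)$ with $(a,\hat a)(\theta_0)$. Its variance is
$$\int k(\lambda)^2\,\frac{1-e^{-\lambda\delta}}\delta\,v^T\sigma(d\lambda)v,$$
which tends to $v^T\Gamma v$. Letting $\delta\to0$ proves the claim. ∎

For $\tau\ge0$ define
$$A(\tau)=\int\frac{\mu(d\lambda)}{1+\tau\lambda},\qquad B(\tau)=\int\frac{\nu(d\lambda)}{1+\tau\lambda}.$$

**Lemma 7.** *For every $\tau>0$,*
$$B(\tau)\succeq F_{\rm out}(A(\tau)),\qquad A(\tau)\succeq F_{\rm in}\big(B(\tau)+\tau^{-1}I\big).$$

**Proof.** Let $\mathcal L$ be the generator of $P_t$. The variational formula for the resolvent gives, for every $f$ of finite energy,
$$\mathbb E\big[\phi\,(1-\tau\mathcal L)^{-1}\phi\big]\ge2\,\mathbb E[\phi f]-\mathbb Ef^2-\tau\,\mathbb E|\nabla_\theta f|^2.\tag{7}$$
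In the record cavity take $\phi=v\cdot\nabla u(b,a)$ and $\iota=0$, and read $\iota b$ as zero. The left side of (7) then tends to $v^TB(\tau)v/\alpha$. In the weight cavity take $\phi=v\cdot b$ and $\iota=1/\tau$. The left side then tends to $v^TA(\tau)v$.

Let $f_0(\cdot,\bar b)$ be smooth and compactly supported. Take an independent $n\sim\mathcal N(0,\tau\Gamma+\iota I)$, and set
$$f_1(o,\bar b)=\mathbb E_nf_0(o+n,\bar b),\qquad f=f_1(\hat a+\iota b,\bar b).$$
In the weight cavity $\hat a$ does not depend on $b$. Thus in both cases
$$\tau|\nabla_\theta f|^2=\nabla f_1^T(\tau\Gamma_d+\iota I)\nabla f_1.$$
By Lemma 6, we may replace $\Gamma_d$ by $\Gamma$ in the limit of (7).

Bessel's inequality for the constant and linear functions of $n$, together with Gaussian integration by parts, gives
$$f_1^2+\nabla f_1^T(\tau\Gamma+\iota I)\nabla f_1\le\mathbb E_nf_0(\cdot+n,\bar b)^2.$$
The limit of the left side of (7) is therefore at least
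$$2\,\mathbb E_*[\phi f_0(o,\bar b)]-\mathbb E_*f_0(o,\bar b)^2,\qquad o=\hat a+\iota b+n.\tag{8}$$

By the Stone–Weierstrass theorem, we may let $k(\lambda)\to(1+\tau\lambda)^{-1}$ uniformly on $[0,\infty)$. Put $\Sigma_\tau=\int(1+\tau\lambda)^{-1}d\sigma$. Since $\sigma$ has a finite first moment, under $\mathbb E_0$ we have
$$\mathrm{Cov}(\hat a+n,a)=\int k\,d\sigma\to\Sigma_\tau,$$
$$\mathrm{Cov}(\hat a+n)=\int(1+\tau\lambda)k^2\,d\sigma+\iota I\to\Sigma_\tau+\iota I.$$

We now read off the limiting $\mathbb E_*$-laws. In the record cavity, $o\sim\mathcal N(0,A(\tau))$, the difference $a-o$ is an independent Gaussian, and $b\sim p(\cdot\mid a)$. In the weight cavity, tilting by $\Lambda_0$ shifts $\hat a+n$ by $B(\tau)b$. Hence $o\mid b\sim\mathcal N(R_\tau b,R_\tau)$ with $R_\tau=B(\tau)+\tau^{-1}I$.

The supremum of (8) over $f_0$ is $\mathbb E_*(\mathbb E_*[\phi\mid o,\bar b])^2$. This equals $v^TF_{\rm out}(A(\tau))v/\alpha$ in the first case and $v^TF_{\rm in}(R_\tau)v$ in the second. ∎

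**Proof of Theorem 2.** The curve $A$ is continuous, and $A(0)=\rho\succ Q_+$ by Lemma 1. If $\tau>0$ and $A(\tau)\succeq Q_+$, then Lemmas 7 and 1 give
$$A(\tau)\succeq F_{\rm in}\big(F_{\rm out}(Q_+)+\tau^{-1}I\big)\succ Q_+.$$
So the set $\{\tau:A(\tau)\succeq Q_+\}$ is nonempty, closed and open in $[0,\infty)$, and it is the whole half-line. Letting $\tau\to\infty$ gives $Q\succeq Q_+$. Thus $C(\infty)=Q_+$ for every subsequential limit $C$.

In particular, for fixed $t$ every limit point of $C_d(t)$ dominates $Q_+$. If the theorem failed, there would therefore be $\delta>0$ and $d_j\to\infty$ with $\mathrm{tr}\,C_{d_j}(j)\ge\mathrm{tr}\,Q_++\delta$. Since $C_d$ is nonincreasing in time, a subsequential limit along $d_j$ would satisfy $\mathrm{tr}\,C(\infty)\ge\mathrm{tr}\,Q_++\delta$. This is a contradiction. ∎

### A.4 Proof of Theorem 3

Let $\mathbb Q$ be the law of $(S,\theta')$ under the algorithm. Let $\mathbb P_{\rm id}$ be the ideal law, under which $\theta'\sim p_{S_r}$ given $S$. Then
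$$m\,\varepsilon(\mathcal A)=\mathrm{KL}(\mathbb Q\|\mathbb P_{\rm id})\ge\mathrm I(S';\theta'\mid S_r).$$
Since $\varepsilon^*\le\log|\mathcal Y|$, it suffices to prove the information bound along a subsequence on which this divergence is bounded. We may also assume $C_d\to C$.

Fix $k$, and take $J,T,\theta''$ from Definition 3. Define
$$\pi_t(y\mid x,\vartheta)=\int p(y\mid\tilde\theta^Tx)\,P_t^T(\vartheta,d\tilde\theta),\qquad\ell_t(z;\vartheta)=-\log\pi_t(y\mid x,\vartheta),$$
where $P_t^T$ is the semigroup for the dataset $T$. The loss $\ell_t$ is bounded, and Lipschitz in $\pi_t$, uniformly in $t$, $k$ and $d$. Cross-entropy bounds conditional entropy from above, and $T\subset S_r$. Hence
$$\mathrm I(S';\theta'\mid S_r)\ge mH-\sum_{z\in S'}\mathbb E\,\ell_t(z;\theta').\tag{9}$$

**Step 1: the loss on retained records.** Under $\mathbb P_{\rm id}$, the pair $(\theta',T)$ has the Bayes law, and the records in $J$ are fresh draws from $\theta'$. By Lemma 2, independent draws from $P_t^T(\theta',\cdot)$ have limiting overlap $C(t)$ with $\theta'$ and $C(2t)$ with each other.

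Apply the moment computation of Appendix A.2, with $\theta'$ included among the draws. It shows that the $k$ pairs
$$\big(p(\cdot\mid\theta'^Tx_i),\ \pi_t(\cdot\mid x_i,\theta')\big),\qquad i\in J,$$
converge in law to independent copies of $\big(p(\cdot\mid s),\bar p_{C(2t)}(\cdot\mid\omega)\big)$. Here $(s,\omega)$ is centered Gaussian with covariance
$$\begin{pmatrix}\rho&C(t)\\C(t)&C(2t)\end{pmatrix}.$$
So the losses $\ell_t(z_i;\theta')$ converge to i.i.d. bounded variables. By Theorem 2, their mean tends to $h(Q_+)$ as $t\to\infty$.

Fix $\delta>0$. For all large $t$, Chebyshev's inequality gives
$$\limsup_d\,\mathbb P_{\rm id}\Big(\frac1k\sum_{i\in J}\ell_t(z_i;\theta')\ge h(Q_+)+\delta\Big)\le\frac L{k\delta^2},$$
with $L$ independent of $t$ and $k$. By (3), we can fix $k$ so large that, for all large $t$,
$$\limsup_d\frac1k\sum_{i\in J}\mathbb E_{\mathbb Q}\,\ell_t(z_i;\theta')\le h(Q_+)+2\delta.\tag{10}$$

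**Step 2: bounded moves do not change the predictor.** We use the Harnack inequality of Wang (1997). If $\nabla^2U\succeq-\kappa I$, the Langevin semigroup of $U$ satisfies, for every bounded $\phi$,
$$\big(P_1\phi(\vartheta')\big)^2\le P_1(\phi^2)(\vartheta)\,\exp\Big(\frac{\kappa|\vartheta-\vartheta'|^2}{1-e^{-2\kappa}}\Big).$$

In this step write $P_t=P_t^T$. Let $x$ be the input of a record outside $T$, fix $y\in\mathcal Y$, and put $f(\vartheta)=p(y\mid\vartheta^Tx)$. Apply the inequality to $\phi=P_{t-1}f-P_tf(\theta')$. This gives
$$|P_tf(\theta'')-P_tf(\theta')|^2\le v_t(\theta')\,e^{(\kappa+1)|\theta'-\theta''|^2},\qquad v_t=P_1\big[(P_{t-1}f)^2\big]-(P_tf)^2.$$

Under $\mathbb P_{\rm id}$, the law of $\theta'$ given $(T,x)$ is $p_T$. The spectral theorem therefore yields
$$\mathbb E_{\rm id}\,v_t(\theta')\le\sup_{\lambda\ge0}e^{-2\lambda(t-1)}(1-e^{-2\lambda})\le\frac1{t-1}.$$
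By (3), $v_t(\theta')\to0$ in $\mathbb Q$-probability as $t\to\infty$, uniformly in $d$. Both $\kappa$ and $|\theta'-\theta''|$ are bounded in probability and do not depend on $t$. Hence, for each of the $m+k$ records $z$ outside $T$,
$$\lim_{t\to\infty}\limsup_d\mathbb E\,\big|\ell_t(z;\theta')-\ell_t(z;\theta'')\big|=0.\tag{11}$$

**Step 3: exchangeability.** Given the input sample $\theta$, the set $T$ and the seed, the records outside $T$ are i.i.d. The output $\theta''$ is determined by these three objects. So $\mathbb E\,\ell_t(z;\theta'')$ is the same for a deleted record as for a record in $J$.

Together with (10) and (11), this shows that for large $t$ every $z\in S'$ satisfies
$$\limsup_d\mathbb E\,\ell_t(z;\theta')\le h(Q_+)+3\delta.$$
Insert this into (9) and let $\delta\to0$. ∎

### A.5 Proofs of Corollary 2 and Theorem 4

**Proof of Corollary 2.** Put $r(q)=F_{\rm out}(q)/\alpha=\mathbb E\sum_y(\partial_\omega\bar p_q)^2/\bar p_q$. For a standard Brownian motion $\omega_q$, the process $\bar p_q(y\mid\omega_q)$ is a martingale. Itô's formula gives $h'=-r/2$. Gaussian smoothing does not make a nonconstant bounded function constant. So $r>0$ on $(0,\rho]$, and $h$ is strictly decreasing.

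The function $\alpha\mapsto\max_q\Phi_\alpha(q)$ is convex. By the envelope theorem, it is differentiable exactly when the maximizer is unique, and its derivative is then $-h(q_*)$. This excludes only countably many $\alpha$.

The entropies $\mathrm H(y_{n+1}\mid x_{n+1},z_{1:n})$ are nonincreasing in $n$, and their partial sums are the entropies in (2). For fixed small $\delta$ and large $d$, the quantity $H$ lies between their averages over $N\le n<N+\delta d$ and over $N-m-\delta d\le n<N-m$. Apply (2) and let $\delta\to0$ to obtain $H\to h(q_*)$. The final assertion follows from Corollary 1 and Theorem 3. ∎

**Proof of Theorem 4.** We have $|\varphi|<0.82$, so Assumption 2 holds. The smoothed link is
$$\varphi_q(\omega)=\frac{e^{-1/2}}4\Big(e^{q/2}\sin\omega-\frac12e^{2q}\sin2\omega\Big).$$
With $\omega\sim\mathcal N(0,q)$, direct computation gives
$$r(q)=\mathbb E\frac{\varphi_q'(\omega)^2}{1-\varphi_q(\omega)^2},\qquad\mathbb E\,\varphi_q'(\omega)^2=\frac{\cosh q-2\cosh2q+\cosh4q}{16e}.$$
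Thus $r$ is smooth and positive on $(0,1]$, and $r(q)=O(q^2)$ near zero.

For the Gaussian prior, $F_{\rm in}(R)=R/(1+R)$ and $\Phi_\alpha(q)=\frac12(q+\log(1-q))-\alpha h(q)$. Define
$$\beta(q)=\frac q{(1-q)\,r(q)},\qquad0<q<1.$$
The fixed points of $F$ are $0$ and the solutions of $\beta(q)=\alpha$. Moreover,
$$\Phi_\alpha(q)-\Phi_\alpha(0)=\frac12\int_0^qr(v)\big(\alpha-\beta(v)\big)\,dv.$$

Both $\beta(q)$ and its weighted average $\bar\beta(q)=\int_0^qr\beta\big/\int_0^qr$ are continuous and tend to infinity at both endpoints. Let $\alpha_1=\min\beta$ and $\alpha_2=\min\bar\beta$. Since $\beta$ is unbounded near zero, we have $\bar\beta>\alpha_1$ everywhere. Hence $0<\alpha_1<\alpha_2$.

For $\alpha<\alpha_2$ the unique maximizer of $\Phi_\alpha$ is $q_*=0$. The largest fixed point is zero for $\alpha<\alpha_1$ and positive for $\alpha\ge\alpha_1$. Corollary 2 gives the first two phases.

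Finally, $(\log\beta)'=1/q+1/(1-q)-r'/r$ is positive on some interval $[q_0,1)$. Since $h$ is strictly decreasing, every maximizer of $\Phi_\alpha$ lies in $(q_0,1)$ once $\alpha$ is large. Such a maximizer solves $\beta(q)=\alpha$, which has only one solution in that interval. So the maximizer is unique and equals $Q_+$. Corollary 2 gives the third phase. ∎

## B Efficient Implementation of Langevin Unlearning

**Discretization.** Given $S_r$, the diffusion in Algorithm 1 is stationary and reversible. Hence $\mathbb E[|\theta_r-\theta_{r'}|^2\mid S_r]\le2Kd|r-r'|$. By Girsanov's theorem, its expected KL divergence from the Euler scheme with step size $\eta$ is at most
$$\frac14\int_0^t\mathbb E\big|\nabla U_{S_r}(\theta_r)-\nabla U_{S_r}(\theta_{\eta\lfloor r/\eta\rfloor})\big|^2dr\le\frac12Ktd\eta\,\mathbb E\kappa^2.$$
By Pinsker's inequality, $O(t^2d/\delta^2)$ steps suffice for expected total variation distance $\delta$.

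**Successive requests.** Suppose disjoint sets $S_1',\dots,S_n'$ are removed in turn by Algorithm 1. Let $S_j$ be the remaining data and $\theta^{(j)}$ the sample after request $j$. By induction, $(S_j,\theta^{(j)})$ has the Bayes law. The final expected KL error is therefore
$$\mathrm I(S_1',\dots,S_n';\theta^{(n)}\mid S_n)=\sum_{j=1}^n\mathrm I(S_j';\theta^{(n)}\mid S_j)\le\sum_{j=1}^n\mathrm I(S_j';\theta^{(j)}\mid S_j).$$
The inequality is data processing, since later steps use only $S_j$ and $\theta^{(j)}$. By (1), the $j$-th term is the error of request $j$ when it starts from an exact posterior sample.
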